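# Fast convergence to state-action frequency polytopes for MDPs with unknown transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite weakly communicating Markov Decision Process and a target in its state-action frequency polytope, we obtain Gaussian deviation bounds, uniform over the polytope, under a deterministic policy that does not depend on the transition law. For a randomized policy of this kind we give explicit constants in terms of the diameter, and we compare them with worst-case lower bounds.

*Keywords:* Markov Decision Processes; State-action frequencies; Unknown transitions; Deviation bounds

## 1. Introduction

A controller runs a Markov Decision Process (MDP) with finite sets $S$ of states and $A$ of actions. It records the proportion $\hat x_t(s,a)$ of the first $t$ steps at which action $a$ was played in state $s$. Every average cost is a linear function of this vector. When the MDP is weakly communicating, the points that $\hat x_t$ can be made to approach form a polytope $H(P)$, determined by the transition law $P$.

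Mannor and Tsitsiklis [1] proved that each $x\in H(P)$ can be approached exponentially fast, with constants depending on $x$. Tracol [2, Theorem 2] removed this dependence: there are $C_0,C_1>0$ such that every $x\in H(P)$ has a deterministic policy with

$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le C_0e^{-C_1\epsilon^2t}\qquad\text{for all } t\ge1,\ \epsilon>0. \tag{1}$$

That policy interleaves stationary policies attached to the vertices of $H(P)$, so its construction requires $P$.

We prove that this knowledge is unnecessary. For each $x$, *one* deterministic policy satisfies (1) for *every* weakly communicating $P$ with $x\in H(P)$, and the constants still do not depend on $x$ (Theorem 2).

For a randomized policy depending only on $x$, the constants are explicit (Theorem 1). Let $D$ bound the expected times needed to reach the states charged by $x$, and let $n$ be the size of the support of $x$. For each $t\ge1$ and $u\ge0$, with probability at least $1-e^{-u}$,

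$$\|\hat x_t-x\|_1\le C\sqrt{\frac{n+D|S|+Du}{t}}+C\,\frac{\Lambda\,(u+\eta\ln 2t)}{t}. \tag{2}$$

Here $C$ is absolute and

$$\Lambda=D|S||A|\ln^2(2D),\qquad \eta=|S|\ln(2D|S||A|).$$

The policy is given none of $P$, $D$, $t$, $u$. It satisfies (1) with $C_1$ of order $1/\Lambda$.

Two examples show that little can be gained in the worst case. With $|S|+1$ actions, an error of order $\sqrt{D(|S|+u)/t}$ can be unavoidable even when $P$ is known. With at least three actions and $D\ge2\lceil\log_2|S|\rceil+2$, no policy independent of $P$ can guarantee $C_1>12/(D|S||A|)$. We do not claim that the factor $\ln^2(2D)$, or the terms in $n$ and $\eta$, are optimal, and we do not study computational cost.

Altman and Zeitouni [3] obtained asymptotic deviation bounds under stronger assumptions on the MDP. For unknown $P$, the closest work we know is that of Cheung [4] on concave objectives in communicating MDPs. It allows more general objectives and infeasible targets. For the distance to a point it gives the rate $t^{-1/3}$ up to logarithms, at a confidence level fixed in advance. The algorithms of [5,6] collect prescribed numbers of samples in an unknown MDP, with a multiplicative overhead that does not give convergence of the frequencies. Self-avoiding walks converge faster [7], but there the walker selects its next state.

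Our main tool is a chain that follows the stationary policy associated with $x$ and occasionally jumps. Its invariant law is an explicit product, whatever $P$ is. The acceptance rule adapts the lifting idea of [8,9]; see [10] for the relation between such lifts and self-repellent walks. Jumps are carried out by optimistic planning, as in [11,5], with confidence sets that need no knowledge of $D$. To remove randomization we use a random function as an extractor, as in [12], together with the volume argument of Blum and Kalai [13].

Section 2 fixes notation. Section 3 studies the chain with jumps, and Section 4 shows how to travel in an unknown MDP. Section 5 proves the two theorems, and Section 6 gives the lower bounds.

## 2. Preliminaries

The sets $S$ and $A$ are fixed, and $P(\cdot|s,a)$ belongs to the set $\Delta(S)$ of distributions on $S$. The state and action at time $i\ge1$ are $X_i$ and $Y_i$. We write $e_z$ for a unit vector and $\|\cdot\|$ for the $\ell_1$ norm. The choice of norm affects only the constants in (1). The letters $C,c$ denote positive absolute constants, which may change from line to line.

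*HR* and *HD* are the classes of history dependent randomized and deterministic policies. We allow a policy to remember private random draws. Taking the conditional law of its action given the observed history gives an equivalent policy in *HR*, and this operation does not involve $P$.

**Definition 1** (*Frequencies and discrepancy*). Let $\hat x_t=\frac1t\sum_{i\le t}e_{(X_i,Y_i)}$ and

$$H(P)=\Big\{x\in\Delta(S\times A):\ \sum_a x(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)\ \text{ for all } s'\Big\}.$$

Given $x$, the *discrepancy* of a set $I$ of steps is $\|\sum_{i\in I}(e_{(X_i,Y_i)}-x)\|$. It is subadditive over disjoint sets and at most $2|I|$. A policy *exceeds $b$ within $T$ steps* if its first $t$ steps have discrepancy greater than $b$ for some $t\le T$.

For a target $x$, put $\mu(s)=\sum_ax(s,a)$ and $\Gamma=\{s:\mu(s)>0\}$. For $s\in\Gamma$, put $\pi(a|s)=x(s,a)/\mu(s)$. If $x\in H(P)$, the stationary policy $\pi$ never leaves $\Gamma$ and preserves $\mu$. It may have several recurrent classes.

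Let $V_g(s)$ be the least expected number of steps needed to reach $g$ from $s$. Let $D=D(P,x)$ be the least positive integer with $V_g(s)\le D$ for all $s\in S$ and $g\in\Gamma$, or $\infty$ if there is none. When $D<\infty$ and $g\in\Gamma$, the optimality equation [14] reads

$$V_g(g)=0,\qquad V_g(s)=1+\min_a\sum_{s'}P(s'|s,a)V_g(s')\quad(s\ne g). \tag{3}$$

The MDP is *weakly communicating* if there is a set $S_c$ of mutually accessible states outside which every state is transient under all policies.

**Remark 1.** In that case $S_c$ is the only recurrent class of the uniformly random policy. So it is closed under all actions, and its states are reached from everywhere in finite expected time. If $x\in H(P)$, the states of $\Gamma$ are recurrent under $\pi$, whence $\Gamma\subseteq S_c$. Thus $D(P,x)\le D_0(P)<\infty$, with $D_0(P)$ independent of $x$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

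For $p,q\in\Delta(S)$, put $\operatorname{hel}(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. This is the square of a metric. It is at most $2$ and at most the relative entropy. By the method of types [15, Theorem 11.2.1], the empirical law $\hat p$ of $m$ independent samples from $p$ therefore satisfies

$$\mathbb P(\operatorname{hel}(\hat p,p)>\delta)\le(m+1)^{|S|}e^{-m\delta}. \tag{4}$$

## 3. Exchange chains

In this section we suppose that the system can be moved at no cost to any state of $\Gamma$. We show that a few such moves keep the discrepancy small.

**Definition 2** (*Exchange chain*). Let $x\in H(P)$, $R>0$ and $0\le\gamma\le1$. Let $\phi$ be the probability density on $\mathbb R^\Gamma$ proportional to $e^{-\gamma\|y\|}$ on $\{\|y\|\le R\}$ and zero elsewhere. Draw $s_1\sim\mu$ and $y_1\sim\phi$ independently. *Move* $i=1,2,\dots$ is as follows.

- Draw $\xi_i\sim\mu$ and $U_i$ uniform on $(0,1)$, independently of each other and of the past. Put $y'=y_i+e_{s_i}-e_{\xi_i}$.
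- If $U_i<\phi(y')/\phi(y_i)$, set $(z_i,y_{i+1})=(s_i,y')$. Otherwise set $(z_i,y_{i+1})=(\xi_i,y_i)$, and call this a *jump*.
- Draw $a_i\sim\pi(\cdot|z_i)$ and $s_{i+1}\sim P(\cdot|z_i,a_i)$.

Only the last draw involves $P$. With or without a jump,

$$y_{i+1}-y_i=e_{z_i}-e_{\xi_i},\qquad\|y_{i+1}\|\le R. \tag{5}$$

The following identity takes the place of a mixing assumption.

**Lemma 1.** *For every $i$, the pair $(s_i,y_i)$ has law $\mu\otimes\phi$.*

**Proof.** Assume this for $i$, and compute the density of $(z_i,y_{i+1})$ at $(z,y)$. Moves without a jump, with $s_i=z$ and $\xi_i=s$, contribute

$$\mu(z)\mu(s)\min\{\phi(y-e_z+e_s),\phi(y)\}.$$

Jumps with $s_i=s$ and $\xi_i=z$ contribute

$$\mu(s)\mu(z)\big[\phi(y)-\min\{\phi(y),\phi(y+e_s-e_z)\}\big].$$

Adding these and summing over $s$ gives $\mu(z)\phi(y)$. Hence $(z_i,a_i)$ has law $x$ and is independent of $y_{i+1}$. Since $x\in H(P)$, the state $s_{i+1}$ has law $\mu$ and is independent of $y_{i+1}$. □

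**Proposition 1.** *Let $K$ be the number of jumps among the first $T$ moves. Then*

$$\mathbb P(K>8\gamma T)\le e^{-3\gamma T}+15\cdot4^{|S|}e^{-\gamma R/2}, \tag{6}$$

$$\mathbb P\Big(\max_{t\le T}\Big\|\sum_{i\le t}(e_{(z_i,a_i)}-x)\Big\|>3R\Big)\le2^ne^{-R^2/(32T)}. \tag{7}$$

**Proof.** For (6) we may assume $\gamma R\ge1$, since otherwise the bound exceeds $1$. If $\|y_i\|\le R-2$, then $\phi(y')/\phi(y_i)\ge e^{-2\gamma}\ge1-2\gamma$. So $K\le K'+K''$, where $K'$ counts the $i\le T$ with $U_i\ge1-2\gamma$, and $K''$ those with $\|y_i\|>R-2$.

Since $\mathbb Ee^{K'}\le e^{2(e-1)\gamma T}$, we have $\mathbb P(K'\ge7\gamma T)\le e^{-3\gamma T}$.

Let $d=|\Gamma|$. By Lemma 1, $\|y_i\|$ has density proportional to $r^{d-1}e^{-\gamma r}$ on $[0,R]$. Bounding the normalizing integral below by its part over $[R/4,R/2]$ gives

$$\mathbb P(\|y_i\|>R-2)\le\frac{2R^{d-1}e^{-\gamma(R-2)}}{(R/4)^de^{-\gamma R/2}}\le15\gamma\,4^de^{-\gamma R/2}.$$

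Markov's inequality now gives $\mathbb P(K''\ge\gamma T)\le15\cdot4^de^{-\gamma R/2}$, and (6) follows.

For (7), let $\Pi$ be the linear map with $\Pi e_s=\sum_a\pi(a|s)e_{(s,a)}$. It preserves the norm, and $\Pi\mu=x$. By (5),

$$\sum_{i\le t}(e_{(z_i,a_i)}-x)=\Pi(y_{t+1}-y_1)+\sum_{i\le t}\zeta_i,\qquad \zeta_i=e_{(z_i,a_i)}-\Pi e_{z_i}+\Pi(e_{\xi_i}-\mu).$$

The first term has norm at most $2R$. The $\zeta_i$ are martingale differences of norm at most $4$, vanishing outside the support of $x$. Apply the maximal Azuma inequality, at level $R$, to their inner products with each of the $2^n$ sign vectors on that support. □

## 4. Travel policies

A jump has to be carried out by actual steps of the MDP. It suffices to do this within a constant factor of the optimal time, but the probability of failure must be exponentially small.

A *budget* is a number $R=|S||A|N$ with $N=2^j$, $j\ge0$. A *trip* starts at the current state and ends when its goal $g\in\Gamma$ is reached, unless it is interrupted earlier.

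**Definition 3** (*Navigator with budget $R$*). The navigator remembers the outcomes of its own steps, over all its trips. A pair $(s,a)$ that it has played has *level* $i$ if $i\in\{0,\dots,j\}$ is the least index such that the pair has been played at least $N2^{-i}$ times. Let $\hat P(\cdot|s,a)$ then be the empirical law of its first $N2^{-i}$ outcomes.

For an integer $h\ge1$, call $p\in\Delta(S)$ *$h$-plausible* for this pair if

$$\operatorname{hel}(p,\hat P(\cdot|s,a))\le\frac{\rho_i}{h},\qquad\rho_i=\frac{2^i}{80(i+1)^2}.$$

For an unplayed pair, every law is $h$-plausible.

A *plan of height $h$* for $g$ consists of a function $v:S\to[0,h]$ with $v(g)=0$ and, for each $s\ne g$, an action $a_s$ and an $h$-plausible law $p_s$ for $(s,a_s)$, such that

$$v(s)\ge1+\sum_{s'}p_s(s')v(s').$$

At the start of each trip, and whenever a pair acquires a new level, the navigator selects a plan of least height. In the compact set of such plans it takes one minimizing $v$ at the current state, with a fixed rule for ties. It then plays the actions $a_s$. If no plan exists, it plays a fixed action.

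Put $c_1=10^{-5}$.

**Lemma 2.** *Suppose $D<\infty$. The goals, starting states and interruptions of the trips may depend on the past in any way. Except with probability $2(2R)^{|S|+1}e^{-c_1R/\Lambda}$, we have at all times*

$$\tau\le13R+4\Sigma, \tag{8}$$

*where $\tau$ is the number of steps made by the navigator, and $\Sigma$ is the sum of $V_g(\text{starting state})$ over the trips begun.*

**Proof.** If $N<D(j+11)$, then $c_1R/\Lambda\le\ln2R$ and there is nothing to prove. Assume $N\ge D(j+11)$.

*Confidence sets.* Call a moment *sound* if $P(\cdot|s,a)$ is $D$-plausible for every pair. A level with $\rho_i\ge2D$ cannot violate this. For the other levels, the inequality $(i+1)^2\le7\cdot2^{i/2}$ gives $2^{i/2}<1120D$, and so $i+1\le31\ln(2D)$. Consequently

$$N2^{-i}\rho_i/D\ge c_1R/\Lambda.$$

The outcomes of each pair may be generated in advance as an independent sequence. By (4) and a union bound, some moment is unsound with probability at most

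$$|S||A|(j+1)(N+1)^{|S|}e^{-c_1R/\Lambda}\le(2R)^{|S|+1}e^{-c_1R/\Lambda}. \tag{9}$$

At a sound moment, (3) shows that $V_g$ gives a plan of height $D$. So the selected plan has height $h\le D$, and the true laws are $h$-plausible. The function $\min(v,V_g)$ also gives a plan of height $h$: at each state, use the action and law belonging to the smaller function. Therefore $v\le V_g$ at the state where the plan is selected.

*One step.* Consider a step from $s$ at a sound moment, and write $p=p_s$ and $q=P(\cdot|s,a_s)$. Put $r=\rho_i$ if the pair has level $i$, and $r=D/2$ if it is unplayed. In both cases $\operatorname{hel}(p,q)\le4r/h$. Define

$$f(s')=\frac{h+v(s')}{h+v(s)},\qquad\psi=\sqrt f-1.$$

Then $\mathbb E_pf\le1-1/(2h)$, $|\psi|\le1/2$ and $\psi+\psi^2/2=(f-1)/2$. From $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and $2ab\le2a^2+b^2/2$ we get

$$\mathbb E_q\psi\le\mathbb E_p\psi+\tfrac12\mathbb E_p\psi^2+\tfrac52\operatorname{hel}(p,q)\le\frac{10r-1/4}{h}.$$

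Let $w=h\ln(1+v/h)$, so that $0\le w\le v$. Jensen's inequality with the exponent $h/D\le1$ yields

$$\mathbb E_q\,e^{(w(s')-w(s))/(2D)}=\mathbb E_q(1+\psi)^{h/D}\le e^{(10r-1/4)/D}.$$

By Ville's inequality, except with probability $e^{-R/D}$, the sum over the navigator's steps $s\to s'$ satisfies

$$\sum\Big[\tfrac12\big(w(s')-w(s)\big)+\tfrac14-10r\Big]\le R \tag{10}$$

at all times up to the first unsound moment.

*Summation.* Suppose all moments are sound and (10) holds. The differences of $w$ telescope during each plan. Apart from the first plan of each trip, at most $|S||A|(j+1)$ plans are selected. Hence

$$\sum\big(w(s)-w(s')\big)\le\Sigma+D|S||A|(j+1).$$

A pair is used at most once while unplayed, and at most $N2^{-i}$ times at level $i\ge1$. As $\rho_0=1/80$,

$$\sum r\le\frac{\tau}{80}+\frac{R}{80}+\frac{D|S||A|}{2}.$$

Substitution in (10) gives $\tau\le9R+4\Sigma+4D|S||A|(j+11)\le13R+4\Sigma$. Finally, $e^{-R/D}$ is at most the right side of (9). □

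## 5. A bound for unknown transitions

The jump rate $\gamma$ should be inversely proportional to the cost of a trip. This cost is unknown, so we first measure how many trips the budget can pay for.

**Definition 4** (*Trial with budget $R$ and horizon $T$*). If $R>T$, play a fixed action. Otherwise fix $o\in\Gamma$, start a new navigator with budget $R$, and use it for all the trips below.

- *Calibration.* This lasts exactly $16R$ steps. Travel to $o$, then make round trips $o\to s\to o$. Let $k_s$ be the number of completed round trips through $s$, and $\tau_s$ their total duration. Before each round trip, choose $s\in\Gamma\setminus\{o\}$ minimizing $k_s/(\tau_s+R/|S|)$. At the end put $k=\sum_sk_s$. If $|\Gamma|=1$, skip this phase and put $k=0$.
- *Tracking.* Run the exchange chain with parameters $R$ and $\gamma=k/(8T)$. For move $i$, travel to $z_i$ if the system is elsewhere, play $a_i$, and let $s_{i+1}$ be the observed next state.

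A round trip takes at least two steps, so $k\le8R$ and $\gamma\le1$. After the first move, a trip is needed only at a jump.

**Proposition 2.** *Let $x\in H(P)$ and $D<\infty$. From any initial state, the trial exceeds $880R$ within $T$ steps with probability at most*

$$\theta(R,T,D)=4(2R)^{|S|+1}e^{-c_1R/\Lambda}+15\cdot4^{|S|}e^{-R^2/(64DT)}+2^ne^{-R^2/(32T)}.$$

**Proof.** If $R>T$, the probability is zero. If $R<12D|S|$, then $\theta>1$. Assume $12D|S|\le R\le T$.

Generate the exchange chain from random variables independent of those that drive the navigator's steps. Given the calibration, it then has the law of Definition 2, whether or not all trips end.

Suppose first that $|\Gamma|\ge2$. Let $\kappa=\max_{s\in\Gamma}(V_s(o)+V_o(s))$, attained at $s^*\ne o$. Then $\kappa\le2D$. Passing through $o$ shows that $V_g(s)\le2\kappa$ for all $s,g\in\Gamma$.

If (8) holds at the end of the calibration, then $16R\le13R+4(D+\kappa(k+1))$. Therefore

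$$\kappa k\ge R/2. \tag{11}$$

For an upper bound on $k$, associate with each step $s\to s'$ of a round trip through $s^*$ the factor

$$e^{-1/D}\,\frac{2D-V_g(s')}{2D-V_g(s)},$$

where $g$ is the current goal. By (3), the product of these factors is a supermartingale. Along a completed trip from $s$ to $g$, the fractions multiply to $2D/(2D-V_g(s))\ge e^{V_g(s)/(2D)}$. Ville's inequality thus shows that, except with probability $e^{-R/(D|S|)}$, we always have

$$\kappa k_{s^*}\le2(\tau_{s^*}+R/|S|).$$

By the selection rule, the same inequality holds for any $s$ at the moment it is chosen. So the final counts satisfy $\kappa(k_s-1)\le2(\tau_s+R/|S|)$. Summing over $s$ gives

$$\kappa k\le\kappa|S|+34R\le35R. \tag{12}$$

Condition on a calibration satisfying (11). Then $\gamma T\ge R/(32D)$. By (6), the first $T$ moves contain $K\le k$ jumps, except with probability

$$e^{-3R/(32D)}+15\cdot4^{|S|}e^{-R^2/(64DT)}.$$

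When all these events hold, the trips up to move $T$ satisfy

$$\Sigma\le2D+\kappa(k+1)+2\kappa K\le4D+3\kappa k\le106R.$$

By (8), they take at most $437R$ steps. If $|\Gamma|=1$, there are no jumps and $\Sigma\le D$, so (8) gives the same conclusion.

Outside the event in (7), the discrepancy during the first $T$ steps is therefore at most $2\cdot437R+3R<880R$. The exceptional probabilities add up to at most $\theta(R,T,D)$. □

Any family of trials, indexed by budgets and horizons, defines a policy by rounds.

*For every round $j=0,1,\dots$, consisting of the steps $2^j,\dots,2^{j+1}-1$:*

- Start the trial with horizon $T=2^j$ and budget $R=|S||A|$.
- As soon as the steps of the current trial have discrepancy greater than $900R$, abandon it and start a new trial with the same horizon and budget $2R$.
- Stop the current trial when the round ends.

The discrepancy is observable, so this rule does not use $P$.

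**Lemma 3.** *Fix $P$. Let $b_0\ge b_1>0$, $\ell\ge1/2$ and $\lambda\ell\ge|S||A|$. Suppose that, for every initial state and every $u\ge0$, a trial exceeds $900R$ within $T$ steps with probability at most $e^{-u}$ whenever*

$$R\ge R_T(u):=\sqrt{T(b_0+b_1u)}+\lambda(u+\ell).$$

*Then for each $t\ge1$ and $u\ge0$, with probability at least $1-e^{-u}$, the policy by rounds satisfies*

$$t\|\hat x_t-x\|\le C\sqrt{t(b_0+b_1u)}+C\min\Big\{\lambda(u+\ell\ln2t),\ \sqrt{t\lambda(u+\ell)}\Big\}.$$

**Proof.** Let $\Delta_j$ be the largest discrepancy of an initial segment of round $j$. A trial contributes at most $902R$, so $\Delta_j$ is at most $1804$ times the last budget used. Some budget lies in $[R_T(u),2R_T(u))$. If its trial is started, it is abandoned with probability at most $e^{-u}$. Hence, conditionally on the earlier rounds,

$$\mathbb P\big(\Delta_j>3608R_{2^j}(u)\big)\le e^{-u}.$$

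Let $Z_j$ be the least $z\ge0$ with $\Delta_j\le3608R_{2^j}(z)$. Conditionally on the earlier rounds, $\mathbb P(Z_j>u)\le e^{-u}$, and so $\mathbb Ee^{Z_j/2}\le2$.

Let $2^J\le t<2^{J+1}$. Consider the inequalities

$$Z_j\le u+1+J-j\quad(j\le J),\qquad\sum_{j\le J}Z_j\le2(u+J+2).$$

They all hold except with probability at most $e^{-u}/(e-1)+2^{J+1}e^{-u-J-2}\le e^{-u}$.

Since also $\Delta_j\le2^{j+1}$,

$$t\|\hat x_t-x\|\le C\sum_{j\le J}\sqrt{2^j(b_0+b_1Z_j)}+C\sum_{j\le J}\min\{2^j,\lambda(Z_j+\ell)\}.$$

With $i=J-j$, we have $b_0+b_1Z_j\le(i+2)(b_0+b_1u)$. The first sum is thus at most $C\sqrt{t(b_0+b_1u)}$.

The bound on $\sum Z_j$ shows that the second sum is at most $C\lambda(u+\ell\ln2t)$. It is also at most $C\sqrt{t\lambda(u+\ell)}$: bound each minimum by the geometric mean, and use $Z_j+\ell\le(2i+3)(u+\ell)$. □

**Theorem 1.** *For every $x\in\Delta(S\times A)$ there is a policy $\sigma_x\in HR$, depending only on $S$, $A$ and $x$, with the following property. Let $P$ be any transition law with $x\in H(P)$ and $D=D(P,x)<\infty$. For every initial distribution, every $t\ge1$ and every $u\ge0$, inequality (2) holds with probability at least $1-e^{-u}$. Moreover, for every $\epsilon>0$,*

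$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le(2D|S||A|)^{|S|}\exp\Big(-\frac{c\,\epsilon^2t}{D|S||A|\ln^2(2D)}\Big). \tag{13}$$

**Proof.** Let $\sigma_x$ be the policy by rounds built from Definition 4. Put $M=4(|S|+1)\Lambda/c_1$. Since $\ln2R\le\ln M+2R/M$, the first term of $\theta$ is at most

$$4M^{|S|+1}e^{-c_1R/(2\Lambda)}\le e^{C\eta-c_1R/(2\Lambda)}.$$

Take $b_0=C(n+D|S|)$, $b_1=CD$, $\lambda=C\Lambda$ and $\ell=\eta$, with $C$ large enough. Each term of $\theta$ is then at most $e^{-u}/3$ when $R\ge R_T(u)$, so Lemma 3 applies. The first entry of its minimum gives (2).

Since $n+D|S|+Du\le C\Lambda(u+\eta)$, the second entry gives $\|\hat x_t-x\|\le C\sqrt{\Lambda(u+\eta)/t}$ with probability at least $1-e^{-u}$. Choosing $u=\epsilon^2t/(4C^2\Lambda)-\eta$ proves (13). If this value is negative, (13) is trivial. □

By Remark 1, the theorem covers all weakly communicating MDPs, uniformly over $H(P)$. We now remove the randomization. Either the MDP supplies enough randomness itself, or it is essentially one of finitely many deterministic systems.

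**Theorem 2.** *For every $x\in\Delta(S\times A)$ there is a policy $\sigma'_x\in HD$, depending only on $S$, $A$ and $x$, such that the following holds. For every weakly communicating $P$ there are $C_0,C_1,\epsilon_0>0$, depending only on $P$, such that for every $x\in H(P)$ and every initial distribution, under $\sigma'_x$,*

$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le C_0e^{-C_1\epsilon^2t}\qquad(t\ge1,\ \epsilon>0).$$

*For $\epsilon\le\epsilon_0$, one may replace $C_1$ by $c/D(P,x)$, with $c$ absolute.*

**Proof.** We build deterministic trials and use the same rounds. The trials with $R>T$ are already deterministic, so fix $x$ and $R\le T$. A *seed* is a realization of the private uniform variables used for all the draws of Definition 4. The new trial has three parts.

- Play a fixed action for $R$ steps.
- For $R$ more steps, let each state use its actions in a fixed cyclic order, beginning with the first. Call this the *probe*, and let $\chi$ be its history.
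- Run the trial of Definition 4 with a seed $\omega_\chi$, taken from a table chosen below.

Let $G(s,P)$ be the probability that the third part exceeds $880R$ within $T$ steps when the probe starts at $s$. If it does not, the new trial does not exceed $900R$ within $T$ steps. Let $m(P)$ be the largest probability of a single probe history, over all starting states.

*Choice of the table.* The set $\mathcal P=\{P:x\in H(P)\}$ is a nonempty compact convex set of dimension $q\le|S|^2|A|$. Let $\nu$ be its normalized Lebesgue measure, and $\mathcal D$ the set of its deterministic members. Put $\theta_P=\theta(R,T,D(P,x))$, or $\theta_P=1$ if $D(P,x)=\infty$.

Draw the seeds $\omega_\chi$ independently. For $P\in\mathcal P$, the number $G(s,P)$ is then a sum, indexed by $\chi$, of independent variables in $[0,m(P)]$. Its mean is at most $\theta_P$ by Proposition 2. Since $e^z\le1+2z$ on $[0,1]$,

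$$\mathbb E\exp\frac{G(s,P)-2\theta_P}{m(P)}\le1.$$

By Fubini's theorem and Markov's inequality, some table satisfies both

$$\sum_s\int\exp\frac{G(s,P)-2\theta_P}{m(P)}\,\nu(dP)\le3|S|,\qquad\sum_s\sum_{P\in\mathcal D}\frac{G(s,P)}{\theta_P}\le3|S|^{1+|S||A|}. \tag{14}$$

Fix such a table for each $(R,T)$. This defines $\sigma'_x$ without reference to the true law.

Now let $P\in\mathcal P$ be weakly communicating. Put $D=D(P,x)$ and $\theta'=\theta(R,T,2D)$. Note that $\theta$ increases with its last argument.

*Case 1: all transitions from $S_c$ are deterministic.* Modify $P$ outside $S_c$ so that every action leads to one fixed state of $\Gamma$. The resulting law $\tilde P$ belongs to $\mathcal D$, and $D(\tilde P,x)\le2D$. As $S_c$ is closed, (14) gives, for $s\in S_c$,

$$G(s,P)=G(s,\tilde P)\le3|S|^{1+|S||A|}\theta'.$$

The states outside $S_c$ are transient. So the probability that the probe starts outside $S_c$ decays exponentially in $R$, with constants depending only on $P$.

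*Case 2: some transition from $S_c$ is random.* Let $\beta<1$ be the largest entry of $P$ smaller than $1$, and put $L=|S||A|^{|S|}$. We claim that any $L$ consecutive steps of a probe history include a transition of $P$-probability at most $\beta$.

Otherwise all these transitions have probability $1$, and some configuration, consisting of the state and all positions in the cyclic orders, occurs twice. Between the two occurrences every visited state uses all its actions. The visited states thus form a closed set on which $P$ is deterministic. By Remark 1, this set contains $S_c$, a contradiction.

Assume $D\le2T$, since otherwise $\theta'>1$ and (15) below is trivial. Let $\delta=1/(4T)$ and consider the laws $P'=(1-\delta)P+\delta P''$ with $P''\in\mathcal P$. They form a set of $\nu$-measure $\delta^q$, and each has three properties.

- $G(s,P')\ge(1-\delta)^{R+T}G(s,P)\ge G(s,P)/2$, by comparison of the probabilities of histories.
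- $m(P')\le\beta_1^{\lfloor R/L\rfloor}$ with $\beta_1=(1+3\beta)/4<1$, by the claim.
- $D(P',x)\le2D$. Indeed, under $P'$ an action attaining the minimum in (3) for $P$ decreases $V_g$ by at least $1-\delta D\ge1/2$ in expectation.

For each $s$, one of these laws makes the integrand in (14) at most $3|S|\delta^{-q}$. Therefore

$$G(s,P)\le4\theta'+2\beta_1^{\lfloor R/L\rfloor}\ln\big(3|S|(4T)^q\big). \tag{15}$$

*Conclusion.* Recall that $D\le D_0(P)$ and $n\le|S||A|$. In both cases there is therefore $M\ge2|S||A|$, depending only on $P$, such that for $R\ge\sqrt T$ the new trial exceeds $900R$ within $T$ steps with probability at most

$$M\big(e^{-R^2/(128DT)}+e^{-R/M}\big).$$

Lemma 3 applies with $\ell=\ln2M$, $b_1=128D$, $b_0=b_1\ell$ and $\lambda=M$. With probability at least $1-e^{-u}$,

$$\|\hat x_t-x\|\le C\sqrt{Du/t}+M'u/t+M'/\sqrt t,$$

where $C\ge1$ is absolute and $M'\ge1$ depends only on $P$.

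Take $c=1/(16C^2)$, $u=c\epsilon^2t/D$ and $\epsilon_0=1/(4M')$. If $\epsilon\le\epsilon_0$ and $\epsilon^2t\ge16M'^2$, each of the three terms is at most $\epsilon/4$. If $\epsilon^2t<16M'^2$, the asserted bound is trivial with $C_0=e^{16M'^2}$. This proves the statement for $\epsilon\le\epsilon_0$. Since $\|\hat x_t-x\|\le2$, the statement for all $\epsilon$ follows with $C_1=c\epsilon_0^2/(4D_0(P))$. □

## 6. Lower bounds

The two bounds below follow from standard arguments. The first concerns the leading term of (2), and applies even to policies that know $P$.

**Proposition 3.** *For all integers $m\ge2$ and $D\ge1$, there are a weakly communicating MDP with $m$ states and $m+1$ actions, and $x\in H(P)$ with $n=m$ and $D(P,x)=D$, with the following property. Under any policy for which $\hat x_t\to x$ in probability, and for every $u\ge0$,*

$$\liminf_{t\to\infty}\mathbb P\Big(\|\hat x_t-x\|\ge c\sqrt{D(m+u)/t}\Big)\ge ce^{-u}.$$

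**Proof.** Let $A=S\cup\{*\}$ and $p=1/D$. With probability $1-p$ an action has no effect. Otherwise action $g\in S$ leads to $g$, and action $*$ leads to a uniform state. Let $x$ be uniform on $S\times\{*\}$.

The martingale $M_t=\sum_{i\le t}(e_{X_{i+1}}-P(\cdot|X_i,Y_i))$ satisfies

$$M_t=e_{X_{t+1}}-e_{X_1}+t\sum_{s,a}(\hat x_t-x)(s,a)\,\big(e_s-P(\cdot|s,a)\big).$$

Hence $\|M_t\|\le2+2pt\|\hat x_t-x\|$.

Let $J$ be the matrix with all entries $1/m$. Since $\hat x_t\to x$, the average conditional covariance of the increments converges in probability to $\frac{p(2-p)}m(I-J)$. The increments are bounded, so the martingale central limit theorem [16] gives

$$M_t/\sqrt t\ \Rightarrow\ \sqrt{p(2-p)/m}\,(I-J)\zeta,$$

with $\zeta$ standard Gaussian.

Pairing coordinates gives $\|(I-J)\zeta\|\ge\sqrt2\sum_{i\le k}|\zeta'_i|$, where $k=\lfloor m/2\rfloor$ and the $\zeta'_i$ are independent standard Gaussians. The sum exceeds $k/3$ with probability at least $1/2$, because $\mathbb P(|\zeta'_i|>2/3)>1/2$. It exceeds $\sqrt{ku}$ with probability at least $ce^{-u}$, because it dominates $\sum_i\zeta'_i$. Use the first estimate when $u\le m$ and the second when $u>m$. □

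The second bound concerns the term $\Lambda u/t$ in (2) and the exponent in (13).

**Proposition 4.** *Let $|S|\ge2$, $|A|\ge3$, and let $D\ge2\lceil\log_2|S|\rceil+2$ be an integer. There are a target $x$, an initial state, and a finite family of weakly communicating laws with $x\in H(P)$ and $D(P,x)\le D$, with the following property. For every policy and all integers $1\le r\le t$, some law in the family gives*

$$\mathbb P(\|\hat x_t-x\|\ge2r/t)\ge\tfrac12e^{-48r/(D|S||A|)}.$$

**Proof.** Write $S=\mathbb Z_m\cup\{g\}$ and start at $0$. On $\mathbb Z_m$, action $a\in\{0,1\}$ leads from $s$ to $2s+a$. These actions connect any two states of $\mathbb Z_m$ in at most $\lceil\log_2m\rceil$ steps. At $g$, action $0$ stays and the other actions lead to $0$. Let $x=e_{(g,0)}$.

The remaining $M=m(|A|-2)\ge|S||A|/6$ pairs leave the state unchanged, except for one special pair, which leads to $g$ with probability $2/D$. The $M$ choices of this pair define the family.

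Run the policy for $r$ steps under the law with no special pair. One of the $M$ pairs is played at most $r/M$ times in expectation, and hence at most $2r/M$ times with probability at least $1/2$. Making this pair special multiplies the probability of each such history by at least

$$(1-2/D)^{2r/M}\ge e^{-8r/(DM)}\ge e^{-48r/(D|S||A|)}.$$

On these histories the first $r$ steps avoid $g$, so $\|\hat x_t-x\|\ge2r/t$. □

Take $r=t$. Since the family is finite, one law satisfies the inequality for infinitely many $t$. For that law, (1) forces $C_1\le12/(D|S||A|)$, whatever $C_0$ is. In this range of parameters, the exponent in (13) is therefore optimal in the worst case, among policies independent of $P$, up to a factor $C\ln^2(2D)$.
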